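\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The detection boundary for sinusoid models in\\ Gaussian noise with an arbitrary known spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test for $J$ sinusoids with independent uniform phases in $n$ observations of a stationary Gaussian noise whose covariance matrix is known and nonsingular.
The noise spectrum is otherwise arbitrary, and the unknown frequencies need not be separated or lie on a grid.
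Measured by the total signal-to-noise ratio, the detection boundary has order $J\log(1+\sqrt n/J)$ for every such noise, and it has the Ingster--Donoho--Jin constant when $J\to\infty$ and $J=o(\sqrt n)$.
A single test, built from convex projections, attains it without knowing $J$ or the amplitudes.
For each noise we also determine, up to constants, how much $J$ sinusoids must change the spectral distribution function in order to be detected.
\end{abstract}

\section{Introduction}
The detection of hidden periodicities is among the oldest problems of time series analysis.
Sinusoids with independent uniform phases form a stationary process, and they add jumps to the spectral distribution function of the noise.
Liu \cite{liu} posed the testing problem in this form, with any number of sinusoids at any frequencies in a general stationary noise.
He proposed to compare an estimated spectral quantile with its null value on the scale $n^{-1/2}$.
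This raises the question of which sinusoid models can be detected at all, and by which test.

The classical tests look for large periodogram ordinates.
Fisher \cite{fisher} treated white noise, Whittle \cite{whittle} and Hannan \cite{hannan} treated smooth spectra, and Siegel \cite{siegel} added up the excesses over a threshold to gain power against several sinusoids.
For Gaussian white noise and distinct Fourier frequencies, the problem is essentially that of detecting a sparse vector of independent normal means.
There the sharp boundary is due to Ingster \cite{ingster} and Donoho and Jin \cite{dj}.
General amplitude distributions are treated in \cite{cw}, and the nonasymptotic rate is found in \cite{baraud,cct}.

The extensions known to us stay close to this orthogonal case.
Hall and Jin \cite{hj} allow correlated noise, with decay conditions on the correlations and randomly placed signals.
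Arias-Castro, Cand\`es and Plan \cite{acp} allow weakly correlated regressors.
The closest work is by Cai, Eldar and Li \cite{cel}.
They obtain the sharp boundary for sinusoids in white noise, with a common amplitude, frequencies on a fine grid and a minimum separation.
Juditsky and Nemirovski \cite{jn} need no separation, but they also work in white noise, and their bounds are optimal only up to factors depending on the number of sinusoids.

We solve the problem for every stationary Gaussian noise with known nonsingular covariance matrix.
The spectrum may have poles, gaps, atoms or a singular continuous part, and it may change with $n$.
The frequencies and amplitudes are arbitrary.
To each sinusoid we attach an explicit weight, which depends only on $n$ and on its signal-to-noise ratio.
If the sum of the weights is small, no test has nontrivial power for all frequencies (Theorem \ref{thm:lower}).
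If the sum is large after the amplitudes are multiplied by a fixed factor below one, a single test has high power for all frequencies (Theorem \ref{thm:upper}).
This gives the minimax rate for all $n$ and $J$, and the sharp constant when $J\to\infty$ and $J=o(\sqrt n)$.
Neither depends on the noise.
On the scale of the spectral distribution function the boundary does depend on the noise, and Theorem \ref{thm:power} gives it up to constants.

Counts of large ordinates are hard to control here, because the ordinates can be strongly correlated and nearby sinusoids interfere.
We use instead the squared distance from the data to the set of series whose generalized least squares periodogram stays below a threshold.
Its null variance can be bounded without any decay of correlations.
By convexity, each sinusoid raises its mean by a definite amount, wherever the other sinusoids are.

Our results concern random phases, as in \cite{liu}, whereas \cite{cel,jn} allow fixed phases.
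Without separation, no condition on the individual amplitudes can work for all fixed phases, since two sinusoids can cancel.
We do not treat unknown or non-Gaussian noise.

We use the following notation.
The Euclidean norm and inner product are $|\cdot|$ and $\ip{\cdot}{\cdot}$, and $x_+=\max(x,0)$.
The variable $\zeta$ is standard normal, and $Z$ is a standard normal vector in $\R^n$.
The total variation distance between the laws of two random vectors is $\tv(\cdot,\cdot)$.
Positive constants $c$ and $C$ may change from line to line.
They never depend on $n$, $J$, the noise, the amplitudes or the frequencies.

\section{Preliminaries}
In this section, we state the testing problem and define the test.
We observe $Y=(Y_1,\dots,Y_n)'$ and test
\begin{equation}\label{eq:model}
H:\ Y_t=X_t\qquad\text{versus}\qquad
A:\ Y_t=\sum_{j=1}^J R_j\cos(\lambda_jt+\phi_j)+X_t .
\end{equation}
The amplitudes $R_j\ge0$ and the frequencies $\lambda_j\in[0,\pi]$ are unknown.
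Frequencies may coincide.
Requiring them to be distinct would not change any worst-case power, because the law of $Y$ is continuous in the parameters in total variation.

\begin{assumption}\label{asp}
\begin{enumerate}[{\rm (i)}]
\item $\{X_t\}$ is a real stationary Gaussian process with mean zero, autocovariance function $R_X$ and spectral distribution function $F_X$.
\item $n\ge8$, and the matrix $\Gamma=(R_X(s-t))_{s,t=1}^n$ is known and nonsingular.
\item The phases $\phi_j$ are uniform on $(-\pi,\pi)$, independent of each other and of $\{X_t\}$.
\end{enumerate}
\end{assumption}
The matrix $\Gamma$ is nonsingular whenever the spectral measure has infinite support.

Define the whitened vectors
\[
a(\lambda)=\Gamma^{-1/2}(\cos\lambda t)_{t=1}^n,\qquad b(\lambda)=\Gamma^{-1/2}(\sin\lambda t)_{t=1}^n ,
\]
and put
\begin{equation}\label{eq:K}
K_n(\lambda)=|a(\lambda)|^2+|b(\lambda)|^2
=\max_{c\in\mathbb{C}^n\setminus\{0\}}\frac{|\sum_t c_te^{i\lambda t}|^2}{\int|\sum_t c_te^{i\omega t}|^2F_X(d\omega)} .
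\end{equation}
Thus $1/K_n$ is the Christoffel function of $F_X$.
Under $A$ we have $\Gamma^{-1/2}Y=Z+S$, where
\[
S=\sum_{j=1}^JS_j,\qquad S_j=R_j\{a(\lambda_j)\cos\phi_j-b(\lambda_j)\sin\phi_j\}.
\]
The signal-to-noise ratio of the $j$th sinusoid is
\[
\mu_j^2=E|S_j|^2=\tfrac12R_j^2K_n(\lambda_j),\qquad \mu_j\ge0 .
\]
The difference $|S_j|^2-\mu_j^2$ is a linear combination of $\cos2\phi_j$ and $\sin2\phi_j$, so
\begin{equation}\label{eq:half}
P(|S_j|\ge\mu_j)\ge1/2 .
\end{equation}

Every noise has its own substitute for the Fourier frequencies.
This is the classical Carath\'eodory--Pisarenko representation \cite{gs,pisarenko}.

\begin{lemma}\label{lem:rep}
Under Assumption \ref{asp}, there are distinct $\theta_1,\dots,\theta_M\in[0,\pi]$, positive numbers $v_l$ with sum $R_X(0)$, and independent standard normal variables $\xi_l,\eta_l$ such that
\[
X_t=\sum_{l=1}^M\sqrt{v_l}\,(\xi_l\cos\theta_lt+\eta_l\sin\theta_lt),\qquad 1\le t\le n .
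\]
The nonzero vectors among $(\cos\theta_lt)_{t=1}^n$ and $(\sin\theta_lt)_{t=1}^n$ form a basis of $\R^n$.
In particular, at least $(n-2)/2$ of the $\theta_l$ lie in $(0,\pi)$.
\end{lemma}

Next, we define the test.
Let $V_\lambda$ be the span of $a(\lambda)$ and $b(\lambda)$.
The generalized least squares periodogram at $\lambda$ is the squared length of the projection of $\Gamma^{-1/2}Y$ on $V_\lambda$.
Let $\mathcal D$ be the set of unit vectors in $\bigcup_{\lambda\in[0,\pi]}V_\lambda$.
For $\tau\ge0$, put
\[
B_\tau=\{y\in\R^n:\ |\ip{k}{y}|\le\tau\text{ for all }k\in\mathcal D\},\qquad
D_\tau(y)=\dist(y,B_\tau)^2 .
\]
The closed convex set $B_\tau$ consists of the whitened series whose periodogram never exceeds $\tau^2$.
The statistic $D_0$ is the chi-square statistic, and $D_\tau>0$ exactly when the maximum of the periodogram exceeds $\tau^2$.
In general, $D_\tau$ is the squared norm of the atomic norm soft thresholding estimate of \cite{btr}, with $\mathcal D$ as the set of atoms.

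Fix $\alpha\in(0,1)$ and put $\alpha_\tau=\alpha/\{(\tau+1)(\tau+2)\}$.
Let $q_\tau$ be the smallest number with $P(D_\tau(Z)>q_\tau)\le\alpha_\tau$.
The test is
\begin{equation}\label{eq:test}
\text{reject $H$ if }\ D_\tau(\Gamma^{-1/2}Y)>q_\tau\ \text{ for some }\tau\in\{0,1,2,\dots\}.
\end{equation}
It has level $\alpha$, since $\sum_\tau\alpha_\tau=\alpha$.
For given data only finitely many $D_\tau$ are nonzero, and the $q_\tau$ can be obtained by simulation.

\section{Detection boundary for sinusoid models}
In this section, we describe the detectable alternatives by their signal-to-noise ratios.
Put $L=\sqrt{2\log n}$ and define the continuous increasing function
\[
w_n(\mu)=
\begin{cases}
n^{-1/2}\min(\mu^2,1)\,e^{\mu^2/2},&0\le\mu\le L/2,\\
e^{-(L-\mu)^2/2},&L/2\le\mu\le L,\\
\mu^2/L^2,&\mu\ge L.
\end{cases}
\]
First, we bound the power of an arbitrary test.

\begin{theorem}\label{thm:lower}
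Suppose Assumption \ref{asp} holds, and let $\mu_1,\dots,\mu_J\ge0$.
For every test of level $\alpha$, there is an alternative with signal-to-noise ratios $\mu_1^2,\dots,\mu_J^2$ at which the power is at most
\[
\alpha+2\sum_{j=1}^Jw_n(\mu_j).
\]
\end{theorem}

Our main result is the converse.

\begin{theorem}\label{thm:upper}
For all $\alpha,\beta,\gamma\in(0,1)$ there is a constant $C=C(\alpha,\beta,\gamma)$ with the following property.
Under Assumption \ref{asp}, the test \eqref{eq:test} has power at least $1-\beta$ at every alternative satisfying
\[
\sum_{j=1}^Jw_n(\gamma\mu_j)\ge C .
\]
\end{theorem}

The factor $\gamma$ can be arbitrarily close to one, and the test depends on none of $\beta$, $\gamma$, $J$ and the $\mu_j$.

Now let $\alpha+\beta<1$.
Let $\rho^*$ be the infimum of the numbers $\rho$ such that some test of level $\alpha$ has power at least $1-\beta$ at all alternatives with $J$ sinusoids and $\sum_j\mu_j^2\ge\rho$.

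\begin{corollary}\label{cor:rate}
Suppose Assumption \ref{asp} holds, and fix $\alpha,\beta>0$ with $\alpha+\beta<1$.
\begin{enumerate}[{\rm (i)}]
\item For all $J\ge1$, with constants depending only on $\alpha$ and $\beta$,
\[
cJ\log(1+\sqrt n/J)\le\rho^*\le CJ\log(1+\sqrt n/J).
\]
\item If $J\to\infty$ and $J/\sqrt n\to0$, then $\rho^*/(J\mu_*^2)\to1$ uniformly in $F_X$, where
\[
\mu_*^2=
\begin{cases}
2\bigl(\sqrt{\log n}-\sqrt{\log J}\bigr)^2,&J\le n^{1/4},\\
\log(n/J^2),&J\ge n^{1/4}.
\end{cases}
\]
\end{enumerate}
The test \eqref{eq:test} attains both upper bounds.
\end{corollary}

For $J=n^{1-s}$, the ratio $\mu_*^2/(2\log n)$ equals $s-1/2$ if $1/2<s\le3/4$, and $(1-\sqrt{1-s})^2$ if $3/4\le s<1$.
This is the boundary of \cite{ingster,dj} for independent normal means.
For bounded $J$, and for $J$ of order $\sqrt n$ or larger, we claim only the rate.

\begin{remark}
Stationarity is used only for the lower bounds.
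Theorem \ref{thm:upper} holds, with the same proof, for any centered Gaussian noise with known nonsingular covariance matrix.
\end{remark}

\section{Hypotheses testing for the spectral distribution function}
In this section, we measure the alternative on the scale that a quantile test examines.
The sinusoids add a positive measure to the spectrum, so
\[
\sup_\omega|F_Y(\omega)-F_X(\omega)|=\frac12\sum_{j=1}^JR_j^2 .
\]
Define $\Pi^*$ in the same way as $\rho^*$, with $\frac12\sum_jR_j^2$ in place of $\sum_j\mu_j^2$.

Take any representation as in Lemma \ref{lem:rep}.
Let $x_*$ be the unique positive solution of
\begin{equation}\label{eq:xstar}
Jx=\Bigl(\sum_{l=1}^Mv_l^2e^{-x/v_l}\Bigr)^{1/2}.
\end{equation}
Let $y_1,\dots,y_n$ be the coordinates of $Y$ in the basis of Lemma \ref{lem:rep}, and put
\[
U(y)=\sum_{i=1}^n\bigl(|y_i|-\sqrt{2x_*}\bigr)_+^2 .
\]

\begin{theorem}\label{thm:power}
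Suppose Assumption \ref{asp} holds, and fix $\alpha,\beta>0$ with $\alpha+\beta<1$.
For all $J\ge1$, with constants depending only on $\alpha$ and $\beta$,
\[
cJx_*\le\Pi^*\le CJx_* .
\]
The upper bound is attained by rejecting $H$ when $U>E_HU+\sqrt{8/\alpha}\,Jx_*$.
\end{theorem}

A rate of this form was found by Chhor, Mukherjee and Sen \cite{cms} for sparse means of independent normal variables with unequal variances.
Here the signal need not be sparse in the basis of Lemma \ref{lem:rep}, since a sinusoid off the frequencies $\theta_l$ spreads over all coordinates.
The theorem shows that these sinusoids are nevertheless no harder to detect, up to constants.

\begin{corollary}\label{cor:atom}
In Theorem \ref{thm:power}, fix a spectral measure with infinite support, and let $J$ depend on $n$ in any way.
Then $\Pi^*\to0$ as $n\to\infty$ if and only if the spectral measure has no atoms.
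\end{corollary}

\section{Examples}
In this section, we evaluate the results for three kinds of noise.

\subsection{White noise}
If the variance is $\sigma^2$, then $\mu_j^2=nR_j^2/(2\sigma^2)$ at every frequency, and $\Pi^*=\sigma^2\rho^*/n$.
For example, $J\sim n^{1/3}$ gives $\Pi^*\sim\frac13\sigma^2n^{-2/3}\log n$.
The scale $n^{-1/2}$ of the quantile test is the order of $\Pi^*$ only when $J$ is at least of order $\sqrt n$.

\subsection{Autoregressive noise}
For an AR(1) process with coefficient $\varphi\in(-1,1)$ and unit innovation variance,
\[
K_n(\lambda)=1-\varphi^2+(n-1)|1-\varphi e^{i\lambda}|^2 .
\]
Corollary \ref{cor:rate} holds uniformly in $\varphi$, so $\varphi$ may approach a unit root at any speed.

\subsection{Band-limited noise}
Let the spectral measure have infinite support contained in $[-\omega_0,\omega_0]$, where $\omega_0<\pi$.
Inserting $e^{i\omega}(1-e^{i\omega})^{n-1}$ in \eqref{eq:K} gives
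\[
K_n(\lambda)\ge\frac1{R_X(0)}\Bigl\{\frac{\sin(\lambda/2)}{\sin(\omega_0/2)}\Bigr\}^{2(n-1)} .
\]
Hence the test \eqref{eq:test} detects exponentially small sinusoids at any fixed $\lambda>\omega_0$.
The matrix $\Gamma$ is exponentially ill conditioned, yet Corollary \ref{cor:rate} applies without change.

\section{Proofs of Theorems}
Besides the Berry--Esseen and Efron--Stein inequalities, we use three standard facts.
\begin{enumerate}[(a)]
\item \v Sid\'ak's inequality \cite{sidak}: the probability that $Z$ lies in each of countably many slabs $\{y:|\ip{k_i}{y}|\le c_i\}$ is at least the product of the individual probabilities.
\item Talagrand's transportation inequality \cite{talagrand}, applied to the law of $Z$ given $Z\in B$: for a closed set $B$, we have $E\,\dist(Z,B)^2\le-2\log P(Z\in B)$.
\item The Gaussian Poincar\'e inequality \cite{blm}: a $C^1$ function $f$ of independent normal variables with variances $\sigma_i^2$ satisfies $\var f\le\sum_i\sigma_i^2E(\partial_if)^2$.
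\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
The span $\mathcal H$ of $X_1,\dots,X_n$ is a real Hilbert space of dimension $n$.
By stationarity, the map $X_t\mapsto X_{t+1}$ for $t<n$ is an isometry between two hyperplanes.
Extend it to an orthogonal map $O$ of $\mathcal H$.
Then $X_t=O^tW$ with $W=O^{-1}X_1$.
The vector $W$ is cyclic, so the eigenvalues of $O$ are simple.

Therefore $\mathcal H$ is an orthogonal sum of planes, on which $O$ rotates by distinct angles $\theta_l\in(0,\pi)$, and at most two lines, for which $\theta_l\in\{0,\pi\}$.
By cyclicity, $W$ has a nonzero component $\sqrt{v_l}\,\xi_l$ in each summand, where $\xi_l$ has unit norm.
In each plane choose a unit vector $\eta_l\perp\xi_l$ with $O^t\xi_l=\xi_l\cos\theta_lt+\eta_l\sin\theta_lt$.
For the lines, the sine terms vanish.
Orthonormal elements of a Gaussian space are independent standard normal variables.
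The $n$ coefficient vectors form a basis because $\Gamma$ is nonsingular.
\end{proof}

Both lower bounds rest on two elementary inequalities.
Adding an independent vector does not increase total variation.
So, for independent $Z,S_1,\dots,S_J$,
\begin{equation}\label{eq:tri}
\tv\Bigl(Z+\sum_jS_j,\,Z\Bigr)\le\sum_j\tv(Z+S_j,Z).
\end{equation}
Next, let $\Lambda$ be the likelihood ratio of a standard normal vector shifted by an independent symmetric vector $T$ with $|T|\le\mu$.
If $T'$ is an independent copy of $T$, the null variance of $\Lambda$ is
\begin{equation}\label{eq:chi}
Ee^{\ip{T}{T'}}-1\le\cosh(\mu^2)-1\le\tfrac12\min(\mu^4,1)\,e^{\mu^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use the coordinates $(\xi_l,\eta_l)$ of Lemma \ref{lem:rep}.
They differ from the whitened coordinates by an orthogonal map.
Draw the $\lambda_j$ independently and uniformly from the $M_0\ge n/4$ frequencies $\theta_l\in(0,\pi)$, and choose $R_j$ to give the prescribed $\mu_j$.
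Then $S_j$ is uniform on the circle of radius $\mu_j$ in a random one of $M_0$ orthogonal planes.
The average power of a test of level $\alpha$ is at most $\alpha+\tv(Z+S,Z)$.
By \eqref{eq:tri}, it suffices to prove $\tv(Z+S_j,Z)\le2w_n(\mu)$ for $\mu=\mu_j$.

The likelihood ratio $\Lambda$ of $Z+S_j$ is the average of $M_0$ independent variables
\[
\Lambda_l=E_k\exp(\mu\ip{k}{Z}-\mu^2/2),
\]
where $E_k$ averages over the unit circle of the $l$th plane.
For $\mu\le L/2$, \eqref{eq:chi} gives $E|\Lambda-1|\le\sqrt2\,w_n(\mu)$.
For $\mu\ge L$ we have $w_n(\mu)\ge1$, and there is nothing to prove.

For $L/2\le\mu\le L$, define $\Lambda_l'$ and $\Lambda'$ by inserting $\ind(\ip{k}{Z}\le L)$ under $E_k$.
Then $E(\Lambda-\Lambda')=P(\zeta>L-\mu)\le w_n(\mu)$.
By Jensen's inequality,
\[
E(\Lambda_l')^2\le e^{\mu^2}P(\zeta\le L-2\mu)\le e^{\mu^2-(2\mu-L)^2/2}=n\,w_n(\mu)^2 .
\]
Hence $E|\Lambda-1|\le2w_n(\mu)+(n/M_0)^{1/2}w_n(\mu)\le4w_n(\mu)$.
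The total variation distance is $\frac12E|\Lambda-1|$, which completes the proof.
\end{proof}

The proof of Theorem \ref{thm:upper} needs four lemmas.
The first bounds the size of $\mathcal D$ independently of $\Gamma$.
It uses the relation between the length of a curve and the zeros of a random polynomial, as in \cite{ek}.

\begin{lemma}\label{lem:net}
For $0<\epsilon\le1$, the set $\mathcal D$ contains an $\epsilon$-net with at most $Cn/\epsilon^2$ points.
\end{lemma}

\begin{proof}
Let $e(\lambda)=a(\lambda)\wedge b(\lambda)$.
Before whitening, the coordinates of this bivector are $\sin\lambda(t-s)$ for $s<t$.
So $e(\lambda)\ne0$ on $(0,\pi)$, and its coordinates are sine polynomials of degree less than $n$.
Let $g$ be a standard normal vector in $\bigwedge^2\R^n$.
Almost surely, $\ip{g}{e(\lambda)}$ has fewer than $n$ zeros in $(0,\pi)$.
It has opposite signs at $\lambda$ and $\lambda'$ with probability $\angle(e(\lambda),e(\lambda'))/\pi$.
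Summing over any partition shows that the spherical curve $e/|e|$ has length at most $\pi n$.

Thus there are at most $Cn/\epsilon$ frequencies such that every $\lambda\in(0,\pi)$ satisfies $\angle(e(\lambda),e(\lambda'))\le\epsilon/2$ for one of them, $\lambda'$.
The cosine of this angle is the product of the cosines of the two principal angles between $V_\lambda$ and $V_{\lambda'}$.
Both principal angles are therefore at most $\epsilon/2$, and every unit vector of $V_\lambda$ is within $\epsilon/2$ of a unit vector of $V_{\lambda'}$.
Now take an $\epsilon/2$-net of the unit circle of each $V_{\lambda'}$.
The cases $\lambda=0,\pi$ follow from the continuity of $a(\lambda)/|a(\lambda)|$.
\end{proof}

\begin{lemma}\label{lem:null}
For $\tau\ge0$ and $x\in\R^n$,
\[
ED_\tau(Z)\le m_\tau:=Cn(1+\tau)^4e^{-\tau^2/2},\qquad
\var\,D_\tau(Z+x)\le4ED_\tau(Z+x).
\]
\end{lemma}

\begin{proof}
Let $\pi_\tau$ be the nearest point projection on $B_\tau$.
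The function $D_\tau$ is convex, with Lipschitz gradient
\begin{equation}\label{eq:grad}
\nabla D_\tau(y)=2\{y-\pi_\tau(y)\}.
\end{equation}
So $|\nabla D_\tau|^2=4D_\tau$, and (c) gives the variance bound.
For $\tau<2$, the bound on the mean follows from $D_\tau(y)\le|y|^2$.

Let $\tau\ge2$ and $\epsilon_i=2^{-i}/(6\tau^2)$ for $i\ge0$.
Take $\epsilon_i$-nets $\mathcal N_i$ from Lemma \ref{lem:net}; they have at most $Cn\tau^44^i$ points.
For $i\ge1$ and $k\in\mathcal N_i$, choose $k^-\in\mathcal N_{i-1}$ with $|k-k^-|\le\epsilon_{i-1}$.
Consider the slabs
\[
|\ip{k}{y}|\le\tau-1/\tau\quad(k\in\mathcal N_0),\qquad
|\ip{k-k^-}{y}|\le\epsilon_{i-1}(\tau+2i)\quad(k\in\mathcal N_i,\ i\ge1).
\]
Their intersection lies in $B_\tau$, because $\bigcup_i\mathcal N_i$ is dense in $\mathcal D$ and
\[
\sum_{i\ge1}\epsilon_{i-1}(\tau+2i)=\frac{2\tau+8}{6\tau^2}\le\frac1\tau .
\]
The vector $Z$ misses a slab of level $i$ with probability at most $e^{1-4i-\tau^2/2}<1/2$.
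The sum of these probabilities is at most $Cn\tau^4e^{-\tau^2/2}$.
Since $1-p\ge e^{-2p}$ for $0\le p\le1/2$, (a) gives $-\log P(Z\in B_\tau)\le Cn\tau^4e^{-\tau^2/2}$.
Now apply (b).
\end{proof}

For a function $G$, write
\[
\delta_yG(x)=\tfrac12\{G(x+y)+G(x-y)\}-G(x).
\]
If $f:\R\to\R$ has a Lipschitz derivative and $r\ge0$, then
\begin{equation}\label{eq:second}
\delta_rf(z)=\frac12\int f''(u)\,(r-|u-z|)_+\,du .
\end{equation}
Put $G_\tau(x)=ED_\tau(Z+x)-ED_\tau(Z)$.
This function is convex and even and vanishes at $0$, so it is nonnegative.
The next bound is uniform in $x$, which will stand for the other sinusoids.

\begin{lemma}\label{lem:gain}
For all $x\in\R^n$, $k\in\mathcal D$ and $r,\tau\ge0$,
\[
\delta_{rk}G_\tau(x)\ge h_\tau(r):=2E(r-|\tau+1-\zeta|)_+ .
\]
The function $h_\tau$ is increasing, and
\begin{equation}\label{eq:h}
h_\tau(r)\ge\tfrac16\min(r^2,1)\,e^{-(|\tau-r|+2)^2/2}.
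\end{equation}
\end{lemma}

\begin{proof}
Write $Z=Z^\perp+\zeta k$ with $Z^\perp\perp k$, and condition on $Z^\perp$.
The function $f(u)=D_\tau(x+Z^\perp+uk)$ is convex.
Since $|\ip{k}{\pi_\tau(y)}|\le\tau$ for every $y$, \eqref{eq:grad} gives
\[
|f'(u)-2u-2\ip{k}{x}|\le2\tau .
\]
Therefore
\[
\int_{-\tau-1}^{\tau+1}f''(u)\,du\ge4(\tau+1)-4\tau=4 .
\]
The function $u\mapsto E(r-|u-\zeta|)_+$ is a convolution of two symmetric unimodal functions, so it is even and nonincreasing in $|u|$.
By \eqref{eq:second}, $E\,\delta_rf(\zeta)\ge h_\tau(r)$.
Averaging over $Z^\perp$ proves the first claim.

For \eqref{eq:h}, put $d=\min(r,1)$.
If $\zeta\in[\tau+1-r+d/2,\ \tau+1-r+d]$, then $r-|\tau+1-\zeta|\ge d/2$ and $|\zeta|\le|\tau-r|+2$.
Integrate the normal density over this interval.
\end{proof}

Lemma \ref{lem:gain} bounds the mean of $G_\tau(S)$ over the phases from below.
When the sinusoids are strongly correlated, $G_\tau(S)$ need not be concentrated around this mean.
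The following lemma controls its lower tail.

\begin{lemma}\label{lem:small}
Let $S=\sum_{j=1}^JS_j$, where $S_j=a_j\cos\phi_j+b_j\sin\phi_j$ with $a_j,b_j\in\R^n$ and independent uniform phases.
Let $G:\R^n\to[0,\infty)$ be convex and even, with $G(0)=0$.
Let $\kappa,p\in(0,1)$, $\Delta>0$ and $h_j\ge0$.
Suppose that $P(G(S)\le\Delta)\ge p$ and that each event
\[
\Omega_j=\{\delta_{\kappa S_j}G(x)\ge h_j\text{ for all }x\}
\]
has probability at least $1/2$.
Then, with $C=C(\kappa,p)$,
\begin{enumerate}[{\rm (i)}]
\item $G(S_j/C)\le\Delta$ for every $j$ and every value of $\phi_j$;
\item $\sum_j\min(h_j,\Delta)\le C\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
After scaling $G$ and decreasing the $h_j$, we may assume that $\Delta=1$ and $h_j\le1$.
Let $N$ be the seminorm with unit ball $\{G\le1\}$.
For a linear functional $\ell$ with $|\ell|\le N$, put $d_j=\{\ell(a_j)^2+\ell(b_j)^2\}^{1/2}$.
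Let $\sigma^2$ be the supremum of $\sum_jd_j^2$ over these functionals.

\emph{Step 1: $\sigma$ is bounded.}
The variable $\ell(S)$ is distributed as $\sum_jd_j\cos\phi_j$, and $P(|\ell(S)|\le1)\ge p$.
For every interval $I$ we have $P(\cos\phi_j\in I)\le C|I|^{1/2}$.
Conditioning on the other phases gives $\max_jd_j\le C/p^2$.
By the Berry--Esseen inequality,
\[
p\Bigl(\sum_jd_j^2\Bigr)^{1/2}\le C(1+\max_jd_j).
\]
Hence $\sigma\le C$.
Since $N$ is the maximum of the functionals $\ell$, we have $N(S_j)\le\sigma$, which proves (i).

\emph{Step 2: changing one phase.}
Obtain $S^{(j)}$ from $S$ by replacing $\phi_j$ either with an independent copy or with $\phi_j+\pi$.
Choose $\ell$ with $|\ell|\le N$ and $\ell(S)=N(S)$.
Then $N(S)-N(S^{(j)})\le2d_j$ for all $j$.
Each pair $(S,S^{(j)})$ is exchangeable, so
\begin{equation}\label{eq:es}
\sum_jE\{N(S)-N(S^{(j)})\}^2=2E\sum_j\{N(S)-N(S^{(j)})\}_+^2\le8\sigma^2 .
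\end{equation}
With independent copies, the Efron--Stein inequality gives $\var\,N(S)\le4\sigma^2$.
Since $P(N(S)\le1)\ge p$, Chebyshev's inequality yields $EN(S)\le1+2\sigma/\sqrt p\le C$.

\emph{Step 3: a Lipschitz modification of $G$.}
Define $\epsilon>0$ by $\kappa(1+2\epsilon)=1$, and put $g(x)=G(\kappa x)$.
Then $0\le g\le1$ on $\{N\le1+2\epsilon\}$.
So every subgradient $z$ of $g$ at a point of $\{N\le1+\epsilon\}$ satisfies $|\ip{z}{y}|\le N(y)/\epsilon$ for all $y$.
Let $\tilde g$ be the supremum of the affine functions that support $g$ at such points.
It is convex, it equals $g$ on $\{N\le1+\epsilon\}$, and $|\tilde g(x)-\tilde g(y)|\le N(x-y)/\epsilon$.

If $z$ is a subgradient of $\tilde g$ at $S$, then
\[
\sum_j\{\tilde g(S)-\tilde g(S-S_j)\}\le\sum_j\ip{z}{S_j}=\ip{z}{S}\le N(S)/\epsilon .
\]
Since $S-2S_j$ has the law of $S$, taking expectations gives
\begin{equation}\label{eq:lap}
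\sum_jE\,\delta_{S_j}\tilde g(S-S_j)\le EN(S)/\epsilon\le C .
\end{equation}

\emph{Step 4: conclusion.}
Each second difference in \eqref{eq:lap} is nonnegative.
If $N(S)\le1$ and $N(S-2S_j)\le1+\epsilon$, then $\tilde g=g$ at the three points involved.
If $\Omega_j$ also occurs, the $j$th second difference is therefore at least $h_j$.
By \eqref{eq:es} with the shifted phases,
\[
\sum_jP\bigl(N(S)\le1,\ N(S-2S_j)>1+\epsilon\bigr)\le8\sigma^2/\epsilon^2 .
\]
As $h_j\le1$, the sum $W=\sum_jh_j\ind(\Omega_j)$ satisfies $E\{W\ind(N(S)\le1)\}\le C$.

Put $h=\sum_jh_j$.
The events $\Omega_j$ are independent, so $EW\ge h/2$ and $\var\,W\le h$.
Hence $E\{W\ind(N(S)\le1)\}\ge ph/2-\sqrt h$.
It follows that $h\le C$, which is (ii).
\end{proof}

We also need a property of the weight.
For $\mu\le L$ we can write $w_n(\mu)=\min(\mu^2,1)e^{-Q(\mu)}$, because $L\ge2$.
Here
\[
Q(\mu)=\int_\mu^L\min(u,L-u)\,du=\frac{(\tau_\mu-\mu)^2}2+\frac{L^2-\tau_\mu^2}4,\qquad\tau_\mu=\min(2\mu,L).
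\]
For $1/2\le\kappa\le1$ and $r\le L$, the integrand is at least $r-u$ on $[\kappa r,r]$.
Thus
\begin{equation}\label{eq:Q}
Q(\kappa r)\ge Q(r)+(1-\kappa)^2r^2/2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $w_n$ is increasing, we may assume $\gamma=\kappa^2$ with $1/2\le\kappa<1$.
Suppose the power is less than $1-\beta$, and put $r_j=\kappa\mu_j$.
We must show that $\sum_jw_n(\kappa r_j)\le C$.

By Lemma \ref{lem:null} and Chebyshev's inequality, $q_\tau\le ED_\tau(Z)+2(m_\tau/\alpha_\tau)^{1/2}$.
Suppose that $G_\tau(x)\ge4(m_\tau/\alpha_\tau)^{1/2}$.
Then, given $S=x$, the test accepts with probability at most $16\{m_\tau+G_\tau(x)\}/G_\tau(x)^2$.
For a suitable $C\ge1$, this conditional probability is therefore at most $\beta/2$ whenever
\[
G_\tau(x)>\Delta_\tau:=C\bigl\{1+(1+\tau)^3e^{(L^2-\tau^2)/4}\bigr\}.
\]
So $P(G_\tau(S)\le\Delta_\tau)\ge\beta/2$ for every integer $\tau\ge0$.

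By \eqref{eq:half} and Lemma \ref{lem:gain}, Lemma \ref{lem:small} applies with $h_j=h_\tau(r_j)$.
Part (ii) gives
\begin{equation}\label{eq:all}
\sum_j\min\{h_\tau(r_j),1\}\le C\Delta_\tau,\qquad\tau=0,1,2,\dots
\end{equation}
Next take $\tau=\lceil2L\rceil$, so that $m_\tau$ and $\Delta_\tau$ are bounded.
By Jensen's inequality, $G_\tau(rk)\ge(r-\tau)_+^2-m_\tau$ for $k\in\mathcal D$.
Part (i) and \eqref{eq:half} then give
\begin{equation}\label{eq:max}
\max_jr_j\le CL .
\end{equation}

First consider the indices with $r_j\le L$.
For an integer $0\le l\le L$, let $\mathcal J_l$ be the set of those with $l\le r_j<l+1$.
Use \eqref{eq:all} with $\tau=\lceil\tau_l\rceil$.
We have $0\le\tau_l-l\le l$, and $|\tau-r_j|\le\tau_l-l+1$ on $\mathcal J_l$.
Also $\Delta_\tau\le C(1+l)^3e^{(L^2-\tau_l^2)/4}$.
So \eqref{eq:h} yields
\[
\sum_{j\in\mathcal J_l}\min(r_j^2,1)\le C(1+l)^3e^{3l+Q(l)} .
\]
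By \eqref{eq:Q} and $|Q'(u)|\le u$, every $j\in\mathcal J_l$ satisfies
\[
Q(\kappa r_j)\ge Q(l)-(l+1)+(1-\kappa)^2l^2/2 .
\]
Consequently,
\[
\sum_{j:\,r_j\le L}w_n(\kappa r_j)\le C\sum_{l\ge0}(1+l)^3e^{4l-(1-\kappa)^2l^2/2}\le C .
\]

Now let $u\ge L$ and $\tau=\lceil u\rceil$.
If $r_j\ge u$, then $h_\tau(r_j)\ge h_\tau(u)\ge c$.
By \eqref{eq:all},
\[
\#\{j:r_j\ge u\}\le C\bigl\{1+u^3e^{(L^2-u^2)/4}\bigr\}.
\]
Taking $u=L$, the indices with $L<r_j\le L/\sqrt\kappa$ contribute at most
\[
CL^3w_n(\sqrt\kappa L)=CL^3e^{-(1-\sqrt\kappa)^2L^2/2}\le C .
\]
Taking $u=L/\sqrt\kappa$, at most $C$ indices remain.
Each contributes at most $C$ by \eqref{eq:max}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
(i) Put $s=\log(1+\sqrt n/J)$, and note that $s\le\log n$.
If all $\mu_j^2$ equal $\epsilon s$ with $\epsilon\le1/2$, then $\mu_j\le L/2$ and
\[
\sum_jw_n(\mu_j)\le\epsilon Jn^{-1/2}se^{s/2}\le\epsilon Jn^{-1/2}(e^s-1)=\epsilon .
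\]
Choose $2\epsilon<1-\alpha-\beta$. Theorem \ref{thm:lower} gives the lower bound.

For $r\le L$ we have $Q(r)\le(L^2-r^2)/4$, and hence $w_n(r)\ge\frac18n^{-1/2}r^2e^{r^2/8}$.
If also $r^2\ge8s$, then
\[
r^2\le8\min(J,\sqrt n)\,w_n(r)\le12Js\,w_n(r).
\]
For $r\ge L$ we have $r^2=L^2w_n(r)\le4Js\,w_n(r)$, since $Js\ge\log(1+\sqrt n)$.
Thus $r^2\le8s+12Js\,w_n(r)$ for all $r\ge0$.
Sum this over $r=\mu_j/2$, and apply Theorem \ref{thm:upper} with $\gamma=1/2$.
If the power is less than $1-\beta$, we obtain $\sum_j\mu_j^2\le CJs$.

(ii) We have $Q(\mu_*)=\log J$, $\mu_*\to\infty$ and $L^2=o(J\mu_*^2)$.
Fix $\gamma\in[1/2,1)$.
By \eqref{eq:Q},
\[
Jw_n(\gamma\mu_*)\le e^{-(1-\gamma)^2\mu_*^2/2}\to0 .
\]
So Theorem \ref{thm:lower} gives $\rho^*\ge\gamma^2J\mu_*^2$ for large $n$.

Conversely, suppose the power of \eqref{eq:test} is less than $1-\beta$, and put $r_j=\gamma\mu_j$.
Then $\sum_jw_n(r_j)\le C$.
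We split $\sum_jr_j^2$ into three parts.
The terms with $r_j\le\mu_*/\gamma$ contribute at most $J\mu_*^2/\gamma^2$.
Those with $r_j\ge L$ contribute at most $CL^2$.
For the others and large $n$, \eqref{eq:Q} gives
\[
w_n(r_j)\ge J^{-1}e^{(1-\gamma)^2r_j^2/2}\ge(1-\gamma)^2r_j^2/(2J),
\]
so they contribute at most $CJ$.
Hence $\sum_j\mu_j^2\le\{\gamma^{-4}+o(1)\}J\mu_*^2$.
None of these bounds involves $F_X$, and we let $\gamma\uparrow1$.
\end{proof}

For Theorem \ref{thm:power}, we show that every sinusoid has a large coordinate in the basis of Lemma \ref{lem:rep}.
This rests on the analogue for the circle of an inequality of Erd\H os and Tur\'an \cite{et}.

\begin{lemma}\label{lem:et}
Let $\lambda\in[0,\pi]$, and let $\phi$ be a uniform phase.
With probability at least $1/2$, some coordinate of $(R\cos(\lambda t+\phi))_{t=1}^n$ in the basis of Lemma \ref{lem:rep} has modulus at least $R/4$.
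\end{lemma}

\begin{proof}
Let $z_1,\dots,z_n$ be the distinct points $e^{\pm i\theta_l}$, and let $\ell_1,\dots,\ell_n$ be their Lagrange polynomials.
For $1\le t\le n$,
\[
e^{i\lambda t}=\sum_mc_m(\lambda)z_m^t,\qquad c_m(\lambda)=e^{i\lambda}\ell_m(e^{i\lambda})/z_m .
\]
Label the points so that $e^{i\lambda}$ lies on the arc between the neighbors $z_1=e^{i\omega_1}$ and $z_2=e^{i\omega_2}$.
Write $\lambda=p\omega_1+(1-p)\omega_2$, where $0<\omega_2-\omega_1<2\pi$ and $0\le p\le1$.
The function $g(\omega)=\prod_{m\ge3}|e^{i\omega}-z_m|$ is positive and log-concave on $[\omega_1,\omega_2]$.
Since the sine is concave on $[0,\pi]$,
\[
|c_1(\lambda)|=\frac{g(\lambda)}{g(\omega_1)}\,\frac{\sin\{p(\omega_2-\omega_1)/2\}}{\sin\{(\omega_2-\omega_1)/2\}}\ge p\,\frac{g(\lambda)}{g(\omega_1)} .
\]
Likewise $|c_2(\lambda)|\ge(1-p)g(\lambda)/g(\omega_2)$.
By the inequality between arithmetic and geometric means,
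\[
|c_1(\lambda)|+|c_2(\lambda)|\ge\frac{g(\lambda)}{g(\omega_1)^pg(\omega_2)^{1-p}}\ge1 .
\]

Choose $m$ with $|c_m(\lambda)|\ge1/2$.
The coefficient of $z_m^t$ in the real sinusoid is $\frac R2\{e^{i\phi}c_m(\lambda)+e^{-i\phi}c_m(-\lambda)\}$.
Its squared modulus is a constant, at least $R^2/16$, plus a linear combination of $\cos2\phi$ and $\sin2\phi$.
So its modulus is at least $R/4$ with probability at least $1/2$.
This coefficient is either one of the real coordinates, or $(y\pm iy')/2$ for two of them, $y$ and $y'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Put $\nu=Jx_*$.
For the lower bound, let every amplitude equal $R$, where $R^2=\epsilon x_*$ and $\epsilon\le1$.
Draw the frequencies independently, choosing $\theta_l$ with probability $p_l=v_l^2e^{-x_*/v_l}/\nu^2$.
These probabilities sum to one by \eqref{eq:xstar}.
In the coordinates $(\xi_l,\eta_l)$, a sinusoid at $\theta_l$ is a symmetric shift of length at most $R/\sqrt{v_l}$ in the $l$th plane or line.
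By \eqref{eq:chi}, the likelihood ratio for one sinusoid has null variance at most
\[
\sum_lp_l^2\,\frac{R^4}{2v_l^2}\,e^{x_*/v_l}=\frac{R^4}{2\nu^2}.
\]
By \eqref{eq:tri}, the total variation distance for $J$ sinusoids is at most $JR^2/\nu=\epsilon$.
Thus $\Pi^*\ge\epsilon\nu/2$ whenever $\epsilon<1-\alpha-\beta$.

For the upper bound, use the coordinates $y_i$, and let $S_j$ now denote the coordinate vector of the $j$th sinusoid.
The noise coordinates $W=(W_1,\dots,W_n)$ are independent centered normal variables.
Their variances $\sigma_i^2$ run through the $v_l$, each at most twice.
Put $\tau=\sqrt{2x_*}$, $\psi(u)=(|u|-\tau)_+^2$ and $G(x)=EU(W+x)-EU(W)$.

A shift of the variable of integration gives $E\psi(W_i)\le\sigma_i^2e^{-x_*/\sigma_i^2}$.
Each term $E\psi(W_i+x_i)-E\psi(W_i)$ of $G(x)$ is nonnegative.
Moreover $\max_lv_l\le2\nu$: either $v_l\le x_*\le\nu$, or \eqref{eq:xstar} gives $\nu\ge v_le^{-1/2}$.
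Since $(\psi')^2=4\psi$, (c) yields
\[
\var\,U(W+x)\le4\sum_i\sigma_i^2E\psi(W_i+x_i)\le8\nu^2+8\nu G(x).
\]
So the test has level $\alpha$.
Given $S=x$, it accepts with probability at most $\beta/2$ whenever $G(x)>\Delta:=C\nu$.
If its power is less than $1-\beta$, then $P(G(S)\le\Delta)\ge\beta/2$.

We have $\psi''(u)=2\cdot\ind(|u|>\tau)$.
By \eqref{eq:second}, $\delta_r\psi(z)$ is smallest at $z=0$, where it equals $\psi(r)$.
Hence $\delta_yG(x)\ge U(y)$ for all $x$ and $y$, and in particular $G(y)\ge U(y)$.
By Lemma \ref{lem:et}, Lemma \ref{lem:small} applies with $\kappa=1/2$ and $h_j=(R_j/8-\tau)_+^2$.
Part (i) gives $R_j^2\le C(\Delta+\tau^2)\le C\Delta$, so that $h_j\le C\min(h_j,\Delta)$.
Part (ii) then gives $\sum_jh_j\le C\nu$.
Finally,
\[
\sum_jR_j^2\le128\sum_j(h_j+\tau^2)\le C\nu+256Jx_*\le C\nu . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:atom}]
Lemma \ref{lem:rep} shows that $K_n(\theta_l)\le2/v_l$.
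By \eqref{eq:K},
\[
\frac1{K_n(\lambda)}\le\int\Bigl|\frac1n\sum_{t=1}^ne^{i(\omega-\lambda)t}\Bigr|^2F_X(d\omega).
\]
If there are no atoms, the right side tends to zero uniformly in $\lambda$.
Then $(Jx_*)^2\le R_X(0)\max_lv_l\to0$, and Theorem \ref{thm:power} applies.

If there is an atom of mass $d$ at $\lambda$, then $K_n(\lambda)\le1/d$ by \eqref{eq:K}.
A single sinusoid at $\lambda$ with amplitude $R$ gives $\tv(Z+S,Z)\le E|S|\le R/\sqrt{2d}$.
So $\Pi^*$ stays bounded away from zero.
\end{proof}

\end{document}
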